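\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hb}{\hat\beta}
\newcommand{\bX}{\bar X}
\newcommand{\te}{\tilde e}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}

\title{Exact Thresholds for d-Stationary Solutions in High-Dimensional Sparse Estimation with Difference-of-Convex (DC) Regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sparse linear model, least squares with a difference-of-convex (DC) penalty can have many directional-stationary (d-stationary) solutions. Cao, Huo and Pang bounded the error by $5\lambda\sqrt s/(2\gamma)$, where $\gamma$ is a restricted eigenvalue, for the solutions that satisfy an inequality involving the unknown parameter. The usual guarantees for all sparse solutions require instead that the concavity of the penalty be at most of order $\gamma$. We find the exact condition. For every DC penalty $P_\lambda$ in their class, all approximately sparse d-stationary solutions are accurate, on every design with lower sparse eigenvalue $\gamma$, once
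\[
\inf_{t>0,\ \gamma\le\mu\le1}\big\{\sqrt\mu\,t+P_\lambda'(t)/\sqrt\mu\big\}
\]
exceeds $\sigma\sqrt{2\log(p/s)/n}$ by a fixed factor and $p/s$ is large. For every fixed penalty shape, the conclusion fails below this level. For SCAD and MCP, the critical concavity is therefore of order $\sqrt\gamma$. Above the threshold we give an explicit error constant, which is optimal for SCAD, MCP and capped-$\ell_1$ in the strongly nonconvex regime. We also find the exact signal strength at which the oracle estimator becomes the only sparse solution when $\log s=o(\log p)$. The DC algorithm started at zero attains the bounds. The main tool is a chaining inequality that reduces a correlated design to univariate problems without losing a constant factor.
\end{abstract}

\noindent\emph{MSC:} Primary 62J05, 62F12; secondary 90C26.\\
\emph{Keywords:} sparse regression, DC programming, spurious local minima, sharp threshold, oracle property.

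\section{Introduction}\label{sec:intro}

Nonconvex penalties are used in high-dimensional regression because they remove the bias of the LASSO. The price is that an algorithm returns one of many stationary solutions, and the user needs to know whether that solution can be trusted. The answer depends on the shape of the penalty, the noise level and the correlation among the predictors. This paper determines how the three interact, in the worst case over designs.

\subsection{Concave penalties for sparsity}

We observe
\begin{equation}\label{eq:model}
y=X\beta^*+\epsilon ,
\end{equation}
where $X\in\R^{n\times p}$ is fixed and $\beta^*$ vanishes outside a set $S$ of size $s\ge1$. The SCAD \cite{FL}, MCP \cite{Z10} and capped-$\ell_1$ \cite{TZ} penalties have slope $\lambda$ at the origin and are constant beyond a point $a\lambda$. Like the logarithmic and transformed $\ell_1$ penalties, they have the form $\lambda|t|-h_\lambda(t)$ with $h_\lambda$ convex \cite{APX}. The resulting objective is
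\begin{equation}\label{eq:obj}
F(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1-\sum_{j=1}^ph_\lambda(\beta_j).
\end{equation}
The Lipschitz constant $\eta^-$ of $h_\lambda'$ is called the concavity of the penalty. It is $1/a$ for MCP, $1/(a-1)$ for SCAD, and infinite for capped-$\ell_1$.

\subsection{Stationary solutions under DC penalties}

Our starting point is Theorem 4.1 of Cao, Huo and Pang \cite{CHP}. Under a restricted eigenvalue condition with constant $\gamma$, and for $\lambda\ge2\|X^T\epsilon\|_\infty/n$, it gives $\|\hb-\beta^*\|_2\le5\lambda\sqrt s/(2\gamma)$ for every d-stationary solution such that
\begin{equation}\label{eq:chp}
n^{-1}X_j^TX(\beta^*-\hb)\sign(\hb_j)\ge c_0\lambda\qquad\text{for the selected }j\notin S,
\end{equation}
where $c_0\in(0,1)$. No bound on the concavity is needed, but \eqref{eq:chp} involves $\beta^*$ and cannot be checked. Their support recovery theorem uses \eqref{eq:chp} together with $\eta^-<\gamma$. Ahn \cite{Ahn} gives related deterministic bounds for sample average approximations.

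Other work avoids \eqref{eq:chp} by letting the curvature of the loss dominate the concavity. This is the case for the path-following results of \cite{Z10,WLZ}. Loh and Wainwright \cite{LW15} cover all stationary points in an $\ell_1$ ball when $3\eta^-/4<\gamma$, and treat support recovery in \cite{LW17}. They remark that their condition does not seem necessary, although their simulations deteriorate when it is badly violated. Feng and Zhang \cite{FZ} consider the solutions connected to the origin, with the concavity again limited by the restricted eigenvalue. They obtain the squared error rate $\sigma^2(s+s_1\log(p/s))/n$, where $s_1$ is the number of weak signals. The regularity conditions of She \cite{She} for fixed points of thresholding rules also compare the concavity with the design.

Some results are of a different kind. Global minimizers are studied in \cite{ZZ,She}. The bounds for sparse local solutions in \cite{ZZ,WKL} allow large concavity, but then grow with the number of selected variables. Kim and Kwon \cite{KK} give sufficient conditions for uniqueness of a local minimizer. On the negative side, \cite{ZWJ} constructs designs with vanishing restricted eigenvalue on which separable penalties have bad local minima. To our knowledge, no matching necessary and sufficient condition is available in this literature.

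We give such a condition for the whole class of penalties in \cite{CHP}. To describe what it yields, put
\[
\lambda_*=\sigma\sqrt{2\log(p/s)/n},
\]
and take SCAD, MCP or capped-$\ell_1$ with $a\gamma<1$, $\gamma<1$ and $\lambda=c\lambda_*$ for a fixed $c>1$. Let $w=1/(ca\sqrt\gamma)$. Consider the largest error over designs, signals and approximately sparse d-stationary solutions. As $s\to\infty$ with $\log s=o(\log p)$, it satisfies
\begin{equation}\label{eq:phases}
\frac{\|\hb-\beta^*\|_2}{\lambda\sqrt s/\gamma}\ \longrightarrow\
\begin{cases}
1,& w\le1/2,\\[2pt]
\dfrac1{2\sqrt{w(1-w)}},&1/2<w<1,\\[8pt]
\infty,& w>1.
\end{cases}
\end{equation}
Thus the usual choice of $\lambda$ is safe exactly when $a\ge1/\sqrt\gamma$. For the default SCAD parameter $a=3.7$, this allows $\gamma$ down to about $0.073$. The conditions $\eta^-<\gamma$ and $3\eta^-/4<\gamma$ stop at about $0.37$ and $0.28$.

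The order $\sqrt\gamma$ cannot be reached by using the noise only through $\|X^T\epsilon\|_\infty$. Take $\beta^*=0$, two columns with correlation $1-\gamma$, and $X^T\epsilon/n=(\lambda/2,-\lambda/2)$. Then $(\lambda/2\gamma,-\lambda/2\gamma)$ is a local minimizer whenever $a<1/(2\gamma)$, and repeating this block makes the error arbitrarily large. Our proof uses the fact that directions of small curvature also carry little noise.

The new step is a chaining argument over the magnitudes of the coordinates (Lemma \ref{lem:noise}). Several supporting ideas are borrowed. Random sparsification is Maurey's method \cite{Pis}. The passage between the $\ell_0$ and hard-thresholding penalties is used in \cite{She,SBA}. Lemma \ref{lem:transfer} is a variant of the transfer principles in \cite{RZ,Oli}, proved by pipage rounding \cite{AS}. Centering at the oracle estimator and arguing by continuity along a path follow \cite{FZ}.

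\subsection{Notations}

The $j$th column of $X$ is $X_j$, and $\bX=X/\sqrt n$. Subscripts that are sets denote sub-vectors and column sub-matrices. We write $\Pi_W$ for the orthogonal projection onto a subspace $W$, and $\Pi_S$ for the projection onto the column space of $X_S$. The oracle estimator $\beta^O$ is the least squares estimator supported on $S$. Finally, $t_+=\max(t,0)$ and $\Sigma_\mu=\mu I+(1-\mu)\mathbf 1\mathbf 1^T$.

\subsection{Organization}

Section \ref{sec:dc} defines the scalar quantities that govern the results, and Section \ref{sec:ass} lists the assumptions. The upper bounds are in Section \ref{sec:main} and the lower bounds are in Section \ref{sec:sharp}. Section \ref{sec:dca} treats existence and computation, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{DC penalties and related basic quantities}\label{sec:dc}

\subsection{DC penalties and directional stationary points}

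\begin{definition}\label{def:pen}
A \emph{DC penalty} is a function $P_\lambda(t)=\lambda t-h_\lambda(t)$, $t\ge0$, where $\lambda>0$ and $h_\lambda:\R\to\R$ is convex, even and $\lambda$-Lipschitz, with $h_\lambda(0)=h_\lambda'(0)=0$.
\end{definition}

This is the class of \cite[Theorem 4.1]{CHP}, except that we allow kinks away from the origin. Throughout, $P_\lambda'$ is the right derivative. It is nonincreasing and nonnegative, and $P_\lambda'(0)=\lambda$.

A vector $\hb$ is \emph{d-stationary} if the directional derivative $F'(\hb;v)$ is nonnegative for every $v\in\R^p$. Every local minimizer is d-stationary.

\subsection{Threshold, margin and signal level}

\begin{definition}\label{def:scalar}
Let $\gamma\in(0,1]$. The \emph{threshold} of the penalty, its \emph{margin} at a noise level $L\ge0$, and its \emph{signal level} are
\begin{align*}
\Lambda&=\inf_{t>0,\ \gamma\le\mu\le1}\Big\{\sqrt\mu\,t+\frac{P_\lambda'(t)}{\sqrt\mu}\Big\},\\
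\gamma_0(L)&=\inf_{t>0,\ \gamma\le\mu\le1}\Big\{\mu+\frac{P_\lambda'(t)-L\sqrt\mu}{t}\Big\},\\
b_*&=\sup\big\{t+P_\lambda'(t)/\gamma:\ t\ge0,\ P_\lambda'(t)>0\big\}.
\end{align*}
For $L<\Lambda$ we also put $\gamma_1(L)=\min\{\gamma_0(L),\gamma/2\}$ and $\gamma_*(L)=2\sqrt{\gamma_1(L)(\gamma-\gamma_1(L))}$.
\end{definition}

To interpret $\Lambda$, consider one irrelevant predictor with squared norm $n\mu$. Where the penalty is smooth, its stationarity equation at $t>0$ is $\mu t+P_\lambda'(t)=\sqrt\mu\,g$, where $g$ is noise of size $\sigma/\sqrt n$. Hence $\Lambda$ is the smallest value of $g$ that can sustain a false coefficient for some $\mu\in[\gamma,1]$.

We always have $0<\Lambda\le\lambda$, and $\gamma_0(L)\ge0$ if and only if $L\le\Lambda$. The function $\gamma_0$ is concave with $\gamma_0(0)=\gamma$. It is therefore continuous on $(0,\Lambda)$, where it satisfies $\gamma_0(L)\ge\gamma(1-L/\Lambda)>0$.

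\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Penalty&$P_\lambda'(t)$&$\Lambda/\lambda$&$b_*/\lambda$\\\hline
$\ell_1$&$\lambda$&$1$&$\infty$\\
Logarithmic&$\lambda^2/(\lambda+t)$&$1$&$\infty$\\
MCP&$(\lambda-t/a)_+$&$\min(1,a\sqrt\gamma)$&$\max(a,1/\gamma)$\\
SCAD&$\min\{\lambda,(a\lambda-t)_+/(a-1)\}$&$\min(1,a\sqrt\gamma)$&$\max(a,1+1/\gamma)$\\
Capped-$\ell_1$&$\lambda\,1\{t<a\lambda\}$&$\min(1,a\sqrt\gamma)$&$a+1/\gamma$\\\hline
\end{tabular}
\caption{Thresholds and signal levels of common DC penalties.}\label{tab}
\end{table}

For the last three penalties of Table \ref{tab} and $L\le\Lambda$,
\begin{equation}\label{eq:g0}
\gamma_0(L)=\gamma\Big(1-\frac{L}{a\lambda\sqrt\gamma}\Big).
\end{equation}
These formulas are verified in Appendix \ref{app:scalar}.

\section{Formulation and assumptions}\label{sec:ass}

We study the unconstrained problem \eqref{eq:obj} with an arbitrary DC penalty.

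\subsection{Assumptions on the noise and the design matrix}

\begin{assumption}\label{ass:noise}
For some $\sigma>0$ and all $v\in\R^n$, $\E\exp(v^T\epsilon)\le\exp(\sigma^2\|v\|_2^2/2)$.
\end{assumption}

\begin{assumption}\label{ass:design}
We have $\|X_j\|_2^2\le n$ for all $j$. For some $\gamma\in(0,1]$ and $m\in\{1,2,\dots,\infty\}$,
\[
\|\bX\nu\|_2^2\ge\gamma\|\nu\|_2^2\qquad\text{whenever }\|\nu_{S^c}\|_0\le m .
\]
\end{assumption}

No upper sparse eigenvalue or incoherence condition is imposed. If $X^TX/n\succeq\gamma I$, then $m=\infty$ is allowed.

\begin{remark}\label{rem:RE}
The condition in \cite{CHP} is that $\|\bX\nu\|_2^2\ge\gamma\|\nu\|_2^2$ on a cone $\|\nu_{S^c}\|_1\le\xi\|\nu_S\|_1$. For normalized columns it implies Assumption \ref{ass:design} with constant $\gamma-4m/(\xi^2s)$, when this is positive. Indeed, if $\nu$ is outside the cone, add to each coordinate in $S$ an independent random sign times $2\|\nu_{S^c}\|_1/(\xi s)$. The result is in the cone. Taking expectations gives $\|\bX\nu\|_2^2+4\|\nu_{S^c}\|_1^2/(\xi^2s)\ge\gamma\|\nu\|_2^2$, and $\|\nu_{S^c}\|_1^2\le m\|\nu\|_2^2$. A larger $m$ thus corresponds to a wider cone.
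\end{remark}

\subsection{Noise levels}

Fix an accuracy parameter $\delta\in(0,1]$ and confidence parameters $r\in(0,s]$ and $x\ge0$. Let $J=\lceil50/\delta\rceil$, and define
\begin{equation}\label{eq:levels}
L=(1+2\delta)\sigma\sqrt{\frac{2\log(8J^3p/r)}n},\quad
L_S=(1+2\delta)\sigma\sqrt{\frac{2\log(8J^3s/r)}n},\quad
\rho=\frac{4J\sigma^2x}n .
\end{equation}
For estimation we take $r=s$, so that $L/\lambda_*\to1+2\delta$ and $L_S/\lambda_*\to0$ as $p/s\to\infty$. For support recovery we take $r$ small and $x=0$. The lower-order constants have not been optimized.

\subsection{Assumption on the d-stationary solution}

We consider the solutions in
\begin{equation}\label{eq:Omega}
\Omega=\{\beta:N(\beta)\le M\},\qquad N(\beta)=\sum_{j\notin S}\min\Big(1,\frac{|\beta_j|}L\Big),\qquad M=\frac m{2J^2}.
\end{equation}
Unlike \eqref{eq:chp}, membership in $\Omega$ can be certified without knowing $\beta^*$ or $S$. It follows from $\sum_{j\le p}\min(1,|\hb_j|/L)\le M$, and hence from either $\|\hb\|_0\le M$ or $\|\hb\|_1\le ML$. Our error bounds do not depend on $M$. If $m=\infty$, then $\Omega=\R^p$.

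Some restriction is unavoidable when $p>n$. Suppose that the penalty is eventually constant and that the kernel of $X$ contains a vector with no zero entry. Adding large multiples of this vector to a least squares solution gives local minimizers with arbitrarily large error.

\section{Consistency results for d-stationary solutions}\label{sec:main}

Assumptions \ref{ass:noise} and \ref{ass:design} are in force throughout this section.

\subsection{Non-asymptotic upper bound for estimation errors}

Let $R=8\lambda/(\delta\gamma)$. For $t\ge0$, define the bias term
\[
B(\beta,t)=\sum_{j\in S}P_\lambda'\big((|\beta_j|-t)_+\big)^2\le\lambda^2s .
\]

\begin{theorem}\label{thm:main}
There is an event $\mathcal A$ of probability at least $1-(e^r-1)e^{-x}$ on which the following holds, for every DC penalty with $\Lambda\ge L$ and every d-stationary solution $\hb\in\Omega$.
\begin{enumerate}
\item[(a)] If $\Lambda>L$, then
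\[
\|\hb-\beta^O\|_2^2\le\frac{\big((1+\delta)\lambda+\sqrt\gamma L_S\big)^2s}{\gamma_*(L)^2}+\frac\rho{\gamma_1(L)} .
\]
\item[(b)] In all cases,
\[
\max\big\{\gamma\|\hb-\beta^O\|_2^2,\ \|\bX(\hb-\beta^O)\|_2^2\big\}\le\frac{16B(\beta^O,R)}{\delta^2\gamma}+\frac{4\rho}\delta .
\]
\end{enumerate}
\end{theorem}

Part (a) gives the leading constant for the worst signal, while part (b) adapts to the signal strength. The results of this section are proved in Appendix \ref{app:main}.

\subsection{Prediction errors and the oracle rate}

\begin{corollary}\label{cor:rate}
Take $r=s$ and $x\ge2s$, and suppose $\Lambda\ge L$. With probability at least $1-2e^{-x/2}$, every d-stationary $\hb\in\Omega$ satisfies
\[
\max\big\{\sqrt\gamma\|\hb-\beta^*\|_2,\ \|\bX(\hb-\beta^*)\|_2\big\}
\le\frac4\delta\sqrt{\frac{B(\beta^*,2R)}\gamma}+\frac{32\sigma}\delta\sqrt{\frac xn}.
\]
\end{corollary}

Suppose the penalty is constant beyond $a\lambda$, and let $s_1$ be the number of $j\in S$ with $|\beta_j^*|<a\lambda+2R$. For fixed $\delta$ and $x\asymp s$, the squared estimation error is of order at most $\lambda^2s_1/\gamma^2+\sigma^2s/(n\gamma)$. With $\lambda\asymp\lambda_*$ this is the rate of \cite{FZ}. Here it holds for all solutions in $\Omega$ and all penalties above the threshold.

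\subsection{Asymptotic error constant}

For asymptotic statements we use the scale-invariant setting of \cite{CHP}.

\begin{assumption}\label{ass:asym}
We have $P_\lambda(t)=\lambda^2P_1(t/\lambda)$ and $\lambda=c\lambda_*$, where $P_1$, $c>0$ and $\gamma$ are fixed, and $p/s\to\infty$.
\end{assumption}

Under this assumption $\Lambda/\lambda_*$, $b_*/\lambda$, $\gamma_0(\lambda_*)$ and $\gamma_*(\lambda_*)$ are constants.

\begin{corollary}\label{cor:asym}
Suppose Assumption \ref{ass:asym} holds with $\Lambda>\lambda_*$, and take $r=s$. For every $\eta>0$ there is a $\delta>0$ such that, with probability tending to one, every d-stationary $\hb\in\Omega$ satisfies
\[
\|\hb-\beta^*\|_2\le(1+\eta)\frac{\lambda\sqrt s}{\gamma_*(\lambda_*)} .
\]
In particular, the bound is $(1+\eta)\lambda\sqrt s/\gamma$ when $\gamma_0(\lambda_*)\ge\gamma/2$. This is always the case if $\Lambda\ge2\lambda_*$.
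\end{corollary}

\subsection{Support recovery}

\begin{theorem}\label{thm:support}
Take $r\le1$ and $x=0$. Suppose that $\Lambda\ge L$ and
\[
\min_{j\in S}|\beta_j^*|\ge(1+\delta)b_*+2L_S/\sqrt\gamma .
\]
With probability at least $1-3r$, the oracle estimator is a local minimizer of $F$, has the same signs as $\beta^*$, and is the only d-stationary solution in $\Omega$.
\end{theorem}

Compared with \cite[Theorem 4.3]{CHP}, neither \eqref{eq:chp} nor $\eta^-<\gamma$ is needed. If $\log(s/r)=o(\log p)$ and $\gamma$ is fixed, the term $2L_S/\sqrt\gamma$ is negligible compared with $b_*$.

\section{Sharpness of the conditions}\label{sec:sharp}

In this section Assumption \ref{ass:asym} holds with $\gamma<1$, and $\epsilon\sim N(0,\sigma^2I)$. Call a design \emph{regular} if $\|X_j\|_2^2=n$ for all $j$ and $X^TX/n\succeq\gamma I$. For a regular design $\Omega=\R^p$, so the failures below are not caused by a kernel of $X$.

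\begin{theorem}\label{thm:lower}
Let $n\ge p+2$. In each of the following cases there are regular designs and vectors $\beta^*$ supported in $S$ such that, with probability tending to one, $F$ has a local minimizer $\hb$ with the stated property.
\begin{enumerate}
\item[(a)] \emph{(Threshold.)} If $\Lambda<\lambda_*$, then $\|\hb-\beta^*\|_2^2\ge(p/s)^\kappa\lambda^2s$ for a constant $\kappa>0$.
\item[(b)] \emph{(Error constant.)} Let $\Lambda>\lambda_*$, let $s\to\infty$ through even values with $\log s=o(\log p)$, and fix $\eta>0$. Suppose that $\gamma_0(\lambda_*)\ge\gamma/2$, or that the penalty is SCAD, MCP or capped-$\ell_1$ with $a\gamma<1$. Then
\[
\|\hb-\beta^*\|_2\ge(1-\eta)\lambda\sqrt s/\gamma_*(\lambda_*).
\]
\item[(c)] \emph{(Signal level.)} Let $s\ge2$ and $0<b<b_*$, with $b/\lambda$ fixed. Then $|\beta_j^*|=b$ for all $j\in S$, and $\hb\ne\beta^O$.
\end{enumerate}
\end{theorem}

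Corollary \ref{cor:asym}, parts (a) and (b), and formula \eqref{eq:g0} give the precise meaning of \eqref{eq:phases}. The threshold also appears for random designs with $p\gg n$, even when $\lambda$ is large enough for the LASSO.

\begin{theorem}\label{thm:gauss}
Let $s=1$, $\beta^*=0$, $\log p=o(n)$ and $\Lambda<\lambda_*<\lambda$. There are $\mu\in[\gamma,1]$ and $t_0>0$ with the following property. Let the rows of $X$ be independent $N(0,\Sigma_\mu)$ vectors, independent of $\epsilon$. Then for every fixed $K\ge1$, with probability tending to one, $F$ has a local minimizer with exactly $2K$ nonzero entries, each larger than $t_0\lambda$ in absolute value.
\end{theorem}

Both theorems are proved in Appendix \ref{app:lower}.

\section{Existence and computation of the d-stationary solutions}\label{sec:dca}

We use the DC algorithm in its local linear approximation form \cite{ZL,CHP}. Starting from $\beta^0=0$, let
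\begin{equation}\label{eq:lla}
\beta^{k+1}\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|_2^2+\sum_{j=1}^pP_\lambda'(|\beta_j^k|)\,|\beta_j|\Big\}.
\end{equation}
Each step is a quadratic program that is bounded below, so a minimizer exists. The first iterate is a LASSO solution. Put
\[
E_0=\frac{2\lambda^2s}{\delta\gamma}+\rho,\qquad E_1=\frac{4B(\beta^O,R)}{\delta\gamma}+\rho .
\]

\begin{theorem}\label{thm:dca}
Suppose that Assumptions \ref{ass:noise} and \ref{ass:design} hold, that $\Lambda\ge L$, and that $M>24E_0/(\delta L^2)$. On the event $\mathcal A$ the following statements hold.
\begin{enumerate}
\item[(a)] The set $\Omega$ contains a local minimizer of $F$ and all the iterates \eqref{eq:lla}.
\item[(b)] For every $T\ge1$,
\[
\frac\gamma T\sum_{k=1}^T\|\beta^k-\beta^O\|_2^2\le\frac{16E_1}\delta+\frac{384E_0}{\delta^2T}.
\]
\item[(c)] The iterates are bounded, and every limit point satisfies the bounds of Theorem \ref{thm:main}. Under the conditions and on the event of Theorem \ref{thm:support}, $\beta^k\to\beta^O$.
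\end{enumerate}
\end{theorem}

For fixed $\delta$, $\lambda\asymp L$ and $x\lesssim s$, the condition on $M$ asks that $m$ be a large multiple of $s/\gamma$. In terms of Remark \ref{rem:RE}, this is a wider cone than \cite{FZ} needs for penalties of small concavity. The proof is in Appendix \ref{app:dca}.

\section{Conclusions}\label{sec:concl}

In the worst case over designs with lower sparse eigenvalue $\gamma$, the accuracy of all approximately sparse d-stationary solutions is decided by comparing one number, $\Lambda$, with $\sigma\sqrt{2\log(p/s)/n}$. This comparison replaces both the solution-dependent condition \eqref{eq:chp} and the bound on the concavity.

Some questions remain. When $0<\gamma_0(\lambda_*)<\gamma/2$, we have shown that the error constant is optimal only for SCAD, MCP and capped-$\ell_1$ with $a\gamma<1$. The exact signal level is not determined when $\log s$ is comparable to $\log p$. Finally, the level $\lambda_*$ depends on $s$, and it would be useful to find the corresponding threshold for sorted penalties, which adapt to $s$.

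\appendix

\section{Properties of the DC penalties}\label{app:scalar}

In the appendices $\|\cdot\|$ is the Euclidean norm and $P=P_\lambda$.

\subsection{Verification of Table \ref{tab} and of \eqref{eq:g0}}

Letting $t\downarrow0$ with $\mu=1$ shows that $\Lambda\le\lambda$. Equality is clear for $\ell_1$. For the logarithmic penalty, put $v=\sqrt\mu\,t$. The expression defining $\Lambda$ is then at least $v+\lambda^2/(\lambda+v)\ge\lambda$.

The other three penalties satisfy $P'(t)\ge(\lambda-t/a)_+$ and $P'(a\lambda)=0$. The expression defining $\Lambda$ is at least
\[
\sqrt\gamma\,t+(\lambda-t/a)_+\ge\lambda\min(1,a\sqrt\gamma),
\]
and it equals $a\lambda\sqrt\gamma$ at $(t,\mu)=(a\lambda,\gamma)$. For $L\le\Lambda$, the function $((\lambda-t/a)_+-L\sqrt\mu)/t$ is smallest at $t=a\lambda$. Also, $\mu-L\sqrt\mu/(a\lambda)$ is increasing on $[\gamma,1]$. This proves \eqref{eq:g0}. The values of $b_*$ follow by maximizing a piecewise linear function on $[0,a\lambda)$.

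\subsection{A criterion for local minimality}

\begin{lemma}\label{lem:local}
Suppose $\hb$ is a local minimizer of $F$ among the vectors supported in $A$, and $|X_j^T(y-X\hb)|/n<\lambda$ for all $j\notin A$. Then $\hb$ is a local minimizer of $F$.
\end{lemma}

\begin{proof}
Let $\beta$ be supported in $A$ and $v$ in $A^c$. By convexity of the loss,
\[
F(\beta+v)-F(\beta)\ge\sum_{j\notin A}\big\{P(|v_j|)-|v_j|\,|X_j^T(y-X\beta)|/n\big\}.
\]
Since $P(t)/t\to\lambda$ as $t\downarrow0$, this is nonnegative for $\beta$ near $\hb$ and $v$ near $0$.
\end{proof}

\section{A chaining inequality for the noise}\label{app:noise}

Let $e=(I-\Pi_S)\epsilon/\sqrt n=(y-X\beta^O)/\sqrt n$ and $\te=(1+\delta)e$. For $t\ge0$ and $\nu\in\R^p$, define
\[
\psi(t)=\max_{\gamma\le\mu\le1}\{L\sqrt\mu\,t-\mu t^2\},\qquad
\Gamma_S(\nu)=\sum_{j\in S}|\nu_j|\big(\gamma|\nu_j|-\sqrt\gamma L_S\big)_+ .
\]
Maximizing $Lv-v^2$ over $v\in[\sqrt\gamma\,t,t]$ gives
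\begin{equation}\label{eq:psi}
\psi(t)=t\Big(\frac L2-t\Big)_++\frac{L^2}4\min\Big(1,\frac{2t}L\Big)-\Big(\sqrt\gamma\,t-\frac L2\Big)_+^2 .
\end{equation}

\begin{lemma}\label{lem:noise}
Under Assumptions \ref{ass:noise} and \ref{ass:design}, there is an event $\mathcal A$ of probability at least $1-(e^r-1)e^{-x}$, not depending on the penalty, on which the following holds. For all $\nu\in\R^p$,
\begin{equation}\label{eq:crude}
\langle\te,\bX\nu\rangle\le\|\bX\nu\|\big(L^2\|\nu_{S^c}\|_0+4\rho/J\big)^{1/2}.
\end{equation}
For all $\nu$ with $N(\nu)\le M$,
\begin{equation}\label{eq:noise}
\langle\te,\bX\nu\rangle\le\|\bX\nu\|^2+\sum_{j\notin S}\psi(|\nu_j|)-\Gamma_S(\nu)
+\frac1J\Big(\|\bX\nu\|^2+\frac94L^2N(\nu)+4\gamma\|\nu\|^2\Big)+\rho .
\end{equation}
\end{lemma}

\begin{proof}
Put $L_j=L_S$ for $j\in S$ and $L_j=L$ otherwise. A \emph{label} $\omega$ consists of a nonempty set $A\subset\{1,\dots,p\}$ together with a sign $\varsigma_j$ and a level $\ell_j\in\{0,1,2,\dots\}$ for each $j\in A$. Write $u_j=\ell_j/J$. For $0\le\ell\le\max_j\ell_j$, let $\omega_\ell$ be the restriction of $\omega$ to $\{j\in A:\ell_j\ge\ell\}$. Define
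\[
U_\omega=\big\{\nu:\ \|\nu_{S^c}\|_0\le m/J,\ \ \sqrt\gamma\,\varsigma_j\nu_j\ge L_ju_j\text{ for all }j\in A\big\}.
\]

\emph{Step 1: one direction captures the curvature on $U_\omega$.} We claim that there is a deterministic $q_\omega\in\R^n$ such that, for every subspace $W\ni q_\omega$ and every $\nu\in U_\omega$,
\begin{equation}\label{eq:witness}
\|\Pi_W\bX\nu\|^2\ge\sum_{j\in A}L_j^2u_j^2-\frac{\|\bX\nu\|^2}J .
\end{equation}
If $U_\omega$ is empty, take $q_\omega=0$. Otherwise let $\mathcal K\subset\R^n\times[0,\infty)$ be the closed convex hull of $\{(\bX\nu,\|\bX\nu\|^2):\nu\in U_\omega\}$.

A finite convex combination $(q,z)$ of these points corresponds to a distribution on $U_\omega$. Let $\bar\nu$ be the average of $J$ independent draws from it. Then $\|\bar\nu_{S^c}\|_0\le m$, and $\bar\nu$ satisfies the linear inequalities defining $U_\omega$. By Assumption \ref{ass:design},
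\[
\sum_{j\in A}L_j^2u_j^2\le\gamma\,\E\|\bar\nu\|^2\le\E\|\bX\bar\nu\|^2\le\|q\|^2+z/J .
\]
By continuity, the outer inequality holds on all of $\mathcal K$.

The function $\|q\|^2+z/J$ is coercive on $\mathcal K$, so it has a minimizer $(q_\omega,z_\omega)$. For $\nu\in U_\omega$, the first-order condition gives
\[
2\langle q_\omega,\bX\nu\rangle-\|q_\omega\|^2+\|\bX\nu\|^2/J\ \ge\ \|q_\omega\|^2+z_\omega/J\ \ge\ \sum_{j\in A}L_j^2u_j^2 .
\]
Since $q_\omega\in W$, we have $\|\Pi_W\bX\nu\|^2\ge2\langle q_\omega,\bX\nu\rangle-\|q_\omega\|^2$. This proves \eqref{eq:witness}.

\emph{Step 2: the event.} Let $W_\omega$ be the span of the columns $X_j$, $j\in S\cup A$, and of all the vectors $q_{\omega_\ell}$. There are at most $|A|$ distinct restrictions $\omega_\ell$. Hence the orthogonal complement $V$ of the column space of $X_S$ within $W_\omega$ has dimension at most $2|A|$. Moreover $\Pi_{W_\omega}\te=(1+\delta)\Pi_V\epsilon/\sqrt n$. Let $\mathcal A$ be the event that
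\begin{equation}\label{eq:event}
\|\Pi_{W_\omega}\te\|^2\le\sum_{j\in A}L_j^2\Big(1+\frac{u_j}J\Big)+\frac{4\rho}J\qquad\text{for every label }\omega .
\end{equation}

Put $\tilde\sigma^2=(1+\delta)^2\sigma^2/n$ and $\kappa=J/(J+1)$. With $g$ an independent standard normal vector, Assumption \ref{ass:noise} gives
\[
\E\exp\frac{\kappa\|\Pi_{W_\omega}\te\|^2}{2\tilde\sigma^2}
=\E\exp\frac{\sqrt\kappa\,\langle\Pi_Vg,\epsilon\rangle}\sigma
\le\E\exp\frac{\kappa\|\Pi_Vg\|^2}2\le(J+1)^{|A|}.
\]
Let $k_j=s$ for $j\in S$ and $k_j=p$ otherwise. Since $(1+2\delta)^2\kappa\ge(1+\delta)^2$, we have
\[
\frac{\kappa L_j^2}{2\tilde\sigma^2}\ge\log\frac{8J^3k_j}r\ge1 .
\]
Also $\kappa(4\rho/J)/(2\tilde\sigma^2)\ge x$. By Markov's inequality, \eqref{eq:event} fails for a given $\omega$ with probability at most
\[
\exp(-x)\prod_{j\in A}\frac{(J+1)r}{8J^3k_j}\exp(-\ell_j/J^2).
\]
Summing the $j$th factor over signs and levels gives at most $2(J+1)(J^2+1)r/(8J^3k_j)\le r/(2k_j)$. Summing over nonempty sets $A$ then gives
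\[
\mathbb P(\mathcal A^c)\le\exp(-x)\Big\{\prod_{j=1}^p\Big(1+\frac r{2k_j}\Big)-1\Big\}\le(\exp(r)-1)\exp(-x).
\]

From now on we work on $\mathcal A$. If $\nu_{S^c}=0$, then $\langle\te,\bX\nu\rangle=0$. Otherwise, apply \eqref{eq:event} with $A=\supp(\nu)\setminus S$ and all levels zero. This proves \eqref{eq:crude}.

\emph{Step 3: chaining for sparse vectors.} Put
\[
\Gamma(\nu)=\Gamma_S(\nu)+\sum_{j\notin S}(\sqrt\gamma|\nu_j|-L/2)_+^2\ \le\ \gamma\|\nu\|^2 .
\]
We show that every $\nu\in\R^p$ satisfies
\begin{multline}\label{eq:sparse}
\langle\te,\bX\nu\rangle\le\Big(1+\frac1J\Big)\|\bX\nu\|^2+\Big(\frac14+\frac1{8J}\Big)L^2\|\nu_{S^c}\|_0+\frac{3\gamma}J\|\nu\|^2+\rho\\
-\Gamma(\nu)\,1\{\|\nu_{S^c}\|_0\le m/J\}.
\end{multline}
If the last term is zero, this follows from \eqref{eq:crude} and $\alpha\alpha'\le\alpha^2+\alpha'^2/4$. So assume $\|\nu_{S^c}\|_0\le m/J$ and $\Gamma(\nu)>0$.

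Let $v_j=\sqrt\gamma|\nu_j|/L_j$. Define a label $\omega$ by
\[
A=\{j\notin S:\nu_j\ne0\}\cup\{j\in S:v_j>1\},\qquad\varsigma_j=\sign(\nu_j),\qquad\ell_j=\lfloor Jv_j\rfloor .
\]
Let $\bar\ell$ be its largest level. Put $W_\ell=W_{\omega_\ell}$ for $0\le\ell\le\bar\ell$, and $W_{\bar\ell+1}=\{0\}$. These subspaces decrease with $\ell$. We have $\bX\nu\in W_0$, and $\nu\in U_{\omega_\ell}$ for all $\ell\le\bar\ell$.

Let $\alpha_\ell$ and $\alpha'_\ell$ be the norms of the projections of $\bX\nu$ and $\te$ onto $W_\ell\cap W_{\ell+1}^\perp$. By \eqref{eq:witness} and \eqref{eq:event}, for every $\ell\le\bar\ell$,
\begin{equation}\label{eq:tails}
\sum_{i\ge\ell}\alpha_i^2\ge\sum_{j\in A:\,\ell_j\ge\ell}L_j^2u_j^2-\frac{\|\bX\nu\|^2}J,\qquad
\sum_{i\ge\ell}\alpha_i'^2\le\sum_{j\in A:\,\ell_j\ge\ell}L_j^2\Big(1+\frac{u_j}J\Big)+\frac{4\rho}J .
\end{equation}
Let $\theta_\ell=1$ for $\ell\le J/2$, and $\theta_\ell=\max\{J/(2\ell),1/J\}$ for $\ell>J/2$. Then
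\[
\langle\te,\bX\nu\rangle-\|\bX\nu\|^2\le\sum_\ell(\alpha_\ell\alpha'_\ell-\alpha_\ell^2)
\le\sum_\ell\Big\{\frac{\alpha_\ell'^2}{4\theta_\ell}-(1-\theta_\ell)\alpha_\ell^2\Big\}.
\]
The weights $1/(4\theta_\ell)$ and $1-\theta_\ell$ are nonnegative and nondecreasing in $\ell$, and are at most $J/4$ and $1$, respectively. Each weighted sum is therefore a nonnegative combination of the tail sums in \eqref{eq:tails}, with total weight at most $J/4$ and $1$, respectively. Consequently
\begin{equation}\label{eq:abel}
\langle\te,\bX\nu\rangle-\|\bX\nu\|^2\le\sum_{j\in A}L_j^2T_j+\rho+\frac{\|\bX\nu\|^2}J,\qquad
T_j=\frac{1+u_j/J}{4\theta_{\ell_j}}-(1-\theta_{\ell_j})u_j^2 .
\end{equation}

Let $\chi(u)=1/4-(u-1/2)_+^2$. If $u_j\le1/2$, then $T_j\le\chi(u_j)+1/(8J)$. This case occurs only for $j\notin S$. If $u_j>1/2$, then $1/(2u_j)\le\theta_{\ell_j}\le1/(2u_j)+1/J$, so
\[
T_j\le u_j-u_j^2+\frac{3u_j^2}{2J}=\chi(u_j)+\frac{3u_j^2}{2J}.
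\]
Since $u_j\le v_j\le u_j+1/J$, we have $\chi(u_j)-\chi(v_j)\le(2v_j-1)_+/J\le v_j^2/J$. In both cases, therefore,
\[
L_j^2T_j\le L_j^2\chi(v_j)+\frac{3\gamma\nu_j^2}J+\frac{L^2}{8J}1\{j\notin S\}.
\]
Finally, $\sum_{j\in A}L_j^2\chi(v_j)=L^2\|\nu_{S^c}\|_0/4-\Gamma(\nu)$. Substituting in \eqref{eq:abel} proves \eqref{eq:sparse}.

\emph{Step 4: rounding the small coordinates.} Let $N(\nu)\le M$. Independently for each $j\notin S$ with $0<|\nu_j|<L/2$, replace $\nu_j$ by $\sign(\nu_j)L/2$ with probability $2|\nu_j|/L$, and by $0$ otherwise. Call the result $\nu'$. Expectations below are over this rounding only.

We have $\E\nu'=\nu$ and $\Gamma(\nu')=\Gamma(\nu)$. The total variance is
\[
\mathcal V=\sum_{j\notin S}|\nu_j|(L/2-|\nu_j|)_+\le L^2N(\nu)/2 .
\]
The column normalization gives $\E\|\bX\nu'\|^2\le\|\bX\nu\|^2+\mathcal V$, and clearly $\gamma\E\|\nu'\|^2\le\gamma\|\nu\|^2+\mathcal V$. Moreover,
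\[
\E\|\nu'_{S^c}\|_0=\sum_{j\notin S}\min(1,2|\nu_j|/L)\le2N(\nu)\le m/J^2 .
\]
By Markov's inequality, $\|\nu'_{S^c}\|_0\le m/J$ with probability at least $1-1/J$. Apply \eqref{eq:sparse} to $\nu'$, take expectations and use \eqref{eq:psi}. The terms without a factor $1/J$ are those of \eqref{eq:noise}. The coefficient of $1/J$ is at most
\[
\|\bX\nu\|^2+4\mathcal V+L^2N(\nu)/4+3\gamma\|\nu\|^2+\Gamma(\nu),
\]
which is bounded by the bracket in \eqref{eq:noise}.
\end{proof}

\begin{lemma}\label{lem:transfer}
If $N(\nu)\le m/2$, then $\gamma\|\nu\|^2\le\|\bX\nu\|^2+2\sum_{j\notin S}|\nu_j|(L/2-|\nu_j|)_+$.
\end{lemma}

\begin{proof}
Let $\Delta(\nu)$ be the right side minus the left side. Call $j\notin S$ fractional if $0<|\nu_j|<L/2$. If $i$ and $j$ are distinct fractional indices, move $\nu$ along the direction $d$ with $d_i=\sign(\nu_i)$, $d_j=-\sign(\nu_j)$ and all other entries zero. As long as both indices stay fractional, $\Delta$ is quadratic along this line, with leading coefficient $\|\bX d\|^2-2\gamma-4<0$. Hence $\Delta$ is no larger at one of the two ends of this segment.

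Such a move reduces the number of fractional indices. It preserves $\sum_{j\notin S}\min(1,2|\nu_j|/L)$, which is at most $m$. We end at a vector with at most one fractional index, and hence with at most $m$ nonzero entries outside $S$. There $\Delta\ge0$ by Assumption \ref{ass:design}.
\end{proof}

\section{Proofs in Section \ref{sec:main}}\label{app:main}

\subsection{The basic inequality}

For $\beta\in\R^p$, write $\nu=\beta-\beta^O$ and $w_j=P'(|\beta_j|)$. Note that $\nu_{S^c}=\beta_{S^c}$. Define
\begin{align*}
H(\beta)&=\|\bX\nu\|^2+\sum_{j\notin S}w_j|\nu_j|,\\
D(\beta)&=\|\bX\nu\|^2-\langle e,\bX\nu\rangle+\sum_{j=1}^pw_j(|\beta_j|-|\beta_j^O|),\\
Q(\beta'\mid\beta)&=\frac1{2n}\|y-X\beta'\|^2+\sum_{j=1}^p\big\{P(|\beta_j|)+w_j(|\beta_j'|-|\beta_j|)\big\}.
\end{align*}
By concavity of $P$, we have $F\le Q(\cdot\mid\beta)$, with equality at $\beta$. Expanding the loss and using convexity of the absolute value gives, for $\tau\in[0,1]$,
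\begin{equation}\label{eq:descent}
F(\beta-\tau\nu)\le Q(\beta-\tau\nu\mid\beta)\le F(\beta)-\tau D(\beta)+\tau^2H(\beta)/2 .
\end{equation}
In particular, $D(\hb)\le0$ at every d-stationary solution.

\begin{lemma}\label{lem:basic}
Let $\Lambda\ge L$ and $\beta\in\Omega$. Then $\gamma\|\nu\|^2\le H(\beta)$. On $\mathcal A$,
\begin{equation}\label{eq:master}
(1+\delta)D(\beta)\ge\gamma_0(L)\|\nu_{S^c}\|^2+\Gamma_S(\nu)+\frac\delta2H(\beta)-(1+\delta)\sum_{j\in S}w_j|\nu_j|-\rho .
\end{equation}
\end{lemma}

\begin{proof}
Write $H=H(\beta)$. By Definition \ref{def:scalar},
\begin{equation}\label{eq:margin}
tP'(t)-\psi(t)\ge\gamma_0(L)t^2\ge0 .
\end{equation}
Taking $\mu=1$ shows that $P'(t)\ge(L-t)_+\ge2(L/2-t)_+$. Lemma \ref{lem:transfer} then gives $\gamma\|\nu\|^2\le H$.

By \eqref{eq:psi}, $\psi(t)+\gamma t^2\ge(L^2/4)\min(1,t/L)$. Together with \eqref{eq:margin}, this yields $L^2N(\nu)\le4(H+\gamma\|\nu\|^2)\le8H$. The bracket in \eqref{eq:noise} is thus at most $23H$, and $23/J\le\delta/2$. By \eqref{eq:noise} and \eqref{eq:margin},
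\[
(1+\delta)\langle e,\bX\nu\rangle\le(1+\delta/2)H-\gamma_0(L)\|\nu_{S^c}\|^2-\Gamma_S(\nu)+\rho .
\]
It remains to use $D(\beta)\ge H-\langle e,\bX\nu\rangle-\sum_{j\in S}w_j|\nu_j|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) Put $\lambda'=(1+\delta)\lambda+\sqrt\gamma L_S$ and $\gamma_1=\gamma_1(L)$. We have $w_j\le\lambda$ and $\Gamma_S(\nu)\ge\gamma\|\nu_S\|^2-\sqrt\gamma L_S\|\nu_S\|_1$. Since $D(\hb)\le0$, inequality \eqref{eq:master} gives
\[
\gamma_1\|\nu\|^2\le\lambda'\sqrt s\,\|\nu_S\|-(\gamma-\gamma_1)\|\nu_S\|^2+\rho\le\frac{\lambda'^2s}{4(\gamma-\gamma_1)}+\rho .
\]
Dividing by $\gamma_1$ proves (a).

(b) Let $\beta\in\Omega$ and $j\in S$, and put $b_j=P'((|\beta_j^O|-R)_+)$. If $|\nu_j|\ge R$, then $2w_j|\nu_j|\le2\lambda\nu_j^2/R=\delta\gamma\nu_j^2/4$. If $|\nu_j|<R$, then $w_j\le b_j$. In both cases,
\[
(1+\delta)w_j|\nu_j|\le\frac{\delta\gamma}4\nu_j^2+\frac{4b_j^2}{\delta\gamma}.
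\]
Insert this in \eqref{eq:master}, drop its first two terms, which are nonnegative, and use $\gamma\|\nu\|^2\le H(\beta)$. With $E_1=4B(\beta^O,R)/(\delta\gamma)+\rho$, we obtain
\begin{equation}\label{eq:Dlower}
(1+\delta)D(\beta)\ge\frac\delta4H(\beta)-E_1 .
\end{equation}
At a d-stationary solution this gives $H(\hb)\le4E_1/\delta$, which implies (b).
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}

\begin{proof}
As in Step 2 of Lemma \ref{lem:noise}, $\E\exp(\|\Pi_S\epsilon\|^2/(4\sigma^2))\le2^{s/2}$. For $x\ge2s$ it follows that, with probability at least $1-\exp(-x/2)$,
\begin{equation}\label{eq:oracle}
\sqrt\gamma\,\|\beta^O-\beta^*\|\le\|\bX(\beta^O-\beta^*)\|\le\sigma\sqrt{3x/n}.
\end{equation}
Also $\mathbb P(\mathcal A^c)\le\exp(s-x)\le\exp(-x/2)$.

By considering whether $|\beta_j^O-\beta_j^*|$ exceeds $R$, we get
\[
P'((|\beta_j^O|-R)_+)\le P'((|\beta_j^*|-2R)_+)+\frac\lambda R|\beta_j^O-\beta_j^*| .
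\]
Hence $B(\beta^O,R)^{1/2}\le B(\beta^*,2R)^{1/2}+(\delta\gamma/8)\|\beta^O-\beta^*\|$. Since $J\le51/\delta$, we have $4\rho/\delta\le816\sigma^2x/(\delta^2n)$. The claim follows from Theorem \ref{thm:main}(b), \eqref{eq:oracle} and the triangle inequality, because $\sqrt{816}+\frac32\sqrt3<32$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:asym}}

\begin{proof}
Fix $\delta$ with $(1+2\delta)\lambda_*<\Lambda$, and take $x=s\sqrt{\log(p/s)}$. Then $L/\lambda_*\to1+2\delta$, $L_S=o(\lambda)$ and $\sigma^2x/n=o(\lambda^2s)$. By Theorem \ref{thm:main}(a) and \eqref{eq:oracle}, with probability tending to one the error is at most
\[
(1+\delta+o(1))\frac{\lambda\sqrt s}{\gamma_*((1+2\delta)\lambda_*)} .
\]
The quantity $\gamma_*(L)$ depends only on $L/\lambda$ and is continuous for $0<L<\Lambda$. So it suffices to choose $\delta$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:support}}

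\begin{proof}
Each coordinate of $\beta^O-\beta^*$ is sub-Gaussian with variance parameter at most $\sigma^2/(n\gamma)$. Hence $\|\beta^O-\beta^*\|_\infty\le L_S/\sqrt\gamma$, except with probability at most $2s\exp(-nL_S^2/(2\sigma^2))\le r$. Also $\mathbb P(\mathcal A^c)\le2r$. On the intersection of the two events, $\beta^O$ has the signs of $\beta^*$, and
\[
|\beta_j^O|\ge(1+\delta)b_*+L_S/\sqrt\gamma\qquad(j\in S).
\]

Let $\beta\in\Omega$ and $j\in S$. If $w_j>0$, then $|\beta_j|\le b_*-w_j/\gamma$, and in particular $b_*\ge w_j/\gamma$. Therefore
\[
|\nu_j|\ge|\beta_j^O|-|\beta_j|\ge(1+\delta)w_j/\gamma+L_S/\sqrt\gamma .
\]
It follows that $\Gamma_S(\nu)\ge(1+\delta)\sum_{j\in S}w_j|\nu_j|$. Since $\rho=0$, Lemma \ref{lem:basic} gives
\begin{equation}\label{eq:unique}
(1+\delta)D(\beta)\ge\delta\gamma\|\beta-\beta^O\|^2/2 .
\end{equation}
So no point of $\Omega$ other than $\beta^O$ is d-stationary.

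For $j\in S$, the penalty is constant near $|\beta_j^O|$, because $|\beta_j^O|>b_*$. For $j\notin S$, \eqref{eq:crude} gives $|\langle e,\bX_j\rangle|\le L/(1+\delta)<\lambda$. By Lemma \ref{lem:local}, $\beta^O$ is a local minimizer.
\end{proof}

\section{Proofs in Section \ref{sec:sharp}}\label{app:lower}

By scale invariance we may divide $y$, $\beta$ and $\sigma$ by $\lambda$. Thus $\lambda=1$, $\lambda_*=1/c$, and $\sigma/\sqrt n=1/(c\sqrt{2\log(p/s)})\to0$.

\subsection{Spurious minima in an equicorrelated block}

\begin{lemma}\label{lem:block}
Fix $K\ge1$, $\mu\in[\gamma,1]$, $t_0>0$ and $\vartheta$ with $\mu t_0+P'(t_0)<\vartheta<1$. Let $\beta^*=0$, and let $X$ have $k\to\infty$ columns. Suppose that the largest absolute entry of $X^TX/n-\Sigma_\mu$ tends to zero in probability. Suppose also that $X^T\epsilon/n=\tau Z$, where $Z\sim N(0,\Sigma_\mu)$, $\tau$ is independent of $Z$, and $\tau\sqrt{2\mu\log k}\to\vartheta$ in probability. Then, with probability tending to one, $F$ has a local minimizer with exactly $2K$ nonzero entries, each larger than $t_0$ in absolute value.
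\end{lemma}

\begin{proof}
Let $\phi_\theta(t)=\mu t^2/2-\theta t+P(t)$. Its minimum over $[t_0,\infty)$ is a finite concave function of $\theta$. Wherever this function is differentiable, the minimizer is unique. So we can fix $\theta\in(\mu t_0+P'(t_0),\vartheta)$ with a unique minimizer $t_1$. The right derivative of $\phi_\theta$ at $t_0$ is negative, so $t_1>t_0$. On $\R^{2K}$, define
\[
\Phi(\beta)=\sum_j\phi_\theta(|\beta_j|)+\frac{1-\mu}2\Big(\sum_j\beta_j\Big)^2 .
\]
Let $\beta^\circ$ have $K$ entries equal to $t_1$ and $K$ equal to $-t_1$. Choose a closed cube $\mathcal C$ centered at $\beta^\circ$ on which $|\beta_j|>t_0$ and $|\sum_j\beta_j|<(1-\vartheta)/2$. The minimum of $\Phi$ on the boundary of $\mathcal C$ is strictly larger than $\Phi(\beta^\circ)$.

Write $Z_j=\sqrt\mu\,g_j+\sqrt{1-\mu}\,g_0$ with independent standard normal variables. Then $\tau g_0=o_P(1)$ and $\|\tau Z\|_\infty\le\vartheta+o_P(1)$. Fix a small $\eta>0$. Given $\tau$, the variable $\tau\sqrt\mu\,g_j$ falls in $[\theta-\eta/2,\theta]$ with probability at least $k^{-\theta^2/\vartheta^2-o_P(1)}$. The same holds for the reflected interval. Since $\theta<\vartheta$, with probability tending to one there are $K$ indices with $|\tau Z_j-\theta|\le\eta$ and $K$ indices with $|\tau Z_j+\theta|\le\eta$.

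Restrict $F$ to these $2K$ coordinates. On $\mathcal C$, the function $F-F(0)$ differs from $\Phi$ by at most $O(\eta)+o_P(1)$. For small $\eta$, its minimum over $\mathcal C$ is therefore attained at an interior point $\hb$, with probability tending to one. Uniformly over the other indices $j$,
\[
|X_j^T(y-X\hb)|/n\le\vartheta+(1-\vartheta)/2+o_P(1).
\]
This is below $1$ with probability tending to one, so Lemma \ref{lem:local} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of (a)]
Take $\beta^*=0$. First suppose $c<1$, and take $X^TX/n=I$. A global minimizer exists and satisfies $|\hb_j|\ge|X_j^T\epsilon|/n-1$. Fix $c'\in(c,1)$. The number of $j$ with $|X_j^T\epsilon|/n\ge c'/c$ is binomial with mean $s(p/s)^{1-c'^2-o(1)}$. The claim follows for any $\kappa\in(0,1-c'^2)$.

Now suppose $c\ge1$. Choose $v\in(\Lambda,1/c)$, and then $\mu\in[\gamma,1]$ and $t_0>0$ with $\mu t_0+P'(t_0)<v\sqrt\mu$. Let $k=\lfloor(p/s)^{c^2v^2}\rfloor$. Take $X^TX/n$ block diagonal, with $\lfloor p/k\rfloor$ blocks $\Sigma_\mu$ of size $k$ and the identity on the remaining coordinates. This design is regular, and $F$ separates over the blocks.

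Lemma \ref{lem:block} applies to each block with $K=1$, $\tau=\sigma/\sqrt n$ and $\vartheta=v\sqrt\mu$. By Markov's inequality, its conclusion holds in at least half of the blocks with probability tending to one. Use those local minimizers there, and global minimizers elsewhere. The result is a local minimizer with $\|\hb\|^2\ge t_0^2\lfloor p/k\rfloor$. The claim follows for any $\kappa\in(0,1-c^2v^2)$.
\end{proof}

\begin{proof}[Proof of (b)]
Here $c>1$, since $1/c<\Lambda\le1$. Let $z_1,\dots,z_p,z,z'$ be orthogonal vectors with squared norm $n$. Put
\[
X_j=\sqrt\gamma\,z_j+f_jz+f_j'z',\qquad f_j^2+f_j'^2=1-\gamma .
\]
This design is regular. The loading $f_j$ will be constant on $S$ and constant on $S^c$. We take $f_j'$ positive on half of $S$ and on $\lfloor(p-s)/2\rfloor$ indices of $S^c$, and negative elsewhere. Let $\beta_j^*=b\in(0,1/\gamma)$ on $S$.

Put $g_j=z_j^T\epsilon/n$, $g=z^T\epsilon/n$ and $g'=z'^T\epsilon/n$. Since $\log s=o(\log p)$, the variables $g$, $g'$ and $\max_{j\in S}|g_j|$ tend to $0$ in probability, while $\max_j|g_j|\to1/c$. For any $\beta$,
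\begin{equation}\label{eq:grad}
X_j^T(y-X\beta)/n=\sqrt\gamma\,g_j-\gamma(\beta_j-\beta_j^*)+f_j\zeta+f_j'\zeta',
\end{equation}
where $\zeta=g-f^T(\beta-\beta^*)$ and $\zeta'=g'-f'^T\beta$. Here we used $f'^T\beta^*=0$.

\emph{Case 1: $\gamma_0(\lambda_*)\ge\gamma/2$.} Take $f=0$. At $\beta=0$, the absolute value of \eqref{eq:grad} is at most $\max(\gamma b,\sqrt\gamma/c)+o_P(1)$, uniformly in $j$. By Lemma \ref{lem:local}, $0$ is a local minimizer with probability tending to one. Its error is $b\sqrt s$, and $b$ can be taken arbitrarily close to $1/\gamma=1/\gamma_*(\lambda_*)$.

\emph{Case 2: $\gamma_0:=\gamma_0(\lambda_*)<\gamma/2$.} The penalty is now constant beyond $a$, and $a\gamma<1$. Fix $t\in(a,1/\gamma)$ and $d'\in(0,1-\gamma b)$, and put $d=\gamma t-\sqrt\gamma/c$. Then $0<d<1$, because $a\sqrt\gamma\ge\Lambda>1/c$. Take $f_j=d'\sqrt{1-\gamma}$ on $S$ and $f_j=d\sqrt{1-\gamma}$ on $S^c$.

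Let $K=\lfloor sd'b/(2dt)\rfloor$. From each of the two sign classes in $S^c$, select the $K$ indices with the largest $g_j$, and call their union $A$. As $\log K=o(\log p)$, we have $g_j\to1/c$ in probability, uniformly on $A$.

Let $\hb$ be the least squares estimator supported on $A$. By \eqref{eq:grad},
\[
\gamma\hb_j=\sqrt\gamma\,g_j+f_j\zeta+f_j'\zeta'\qquad(j\in A).
\]
Substitute this in the definitions of $\zeta$ and $\zeta'$, and use $\sum_Af_jf_j'=0$. We get
\begin{align*}
\zeta\Big(1+\frac1\gamma\sum_Af_j^2\Big)&=g+b\sum_Sf_j-\frac1{\sqrt\gamma}\sum_Af_jg_j,\\
\zeta'\Big(1+\frac1\gamma\sum_Af_j'^2\Big)&=g'-\frac1{\sqrt\gamma}\sum_Af_j'g_j .
\end{align*}
Dividing by $2K\to\infty$ shows that $\zeta\to1/\sqrt{1-\gamma}$ and $\zeta'\to0$ in probability. Hence $\hb_j\to t>a$ uniformly on $A$, so the penalty is locally constant in these coordinates.

On $S$, \eqref{eq:grad} tends uniformly to $\gamma b+d'<1$. Outside $S\cup A$, its absolute value is at most $\sqrt\gamma/c+d+o_P(1)=\gamma t+o_P(1)$, and $\gamma t<1$. By Lemma \ref{lem:local}, $\hb$ is a local minimizer with probability tending to one. Its error satisfies
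\[
\|\hb-\beta^*\|^2/s\to b^2+d'bt/d .
\]
As $t\downarrow a$ and $d'\uparrow1-\gamma b$, this limit tends to $b^2+b(1-\gamma b)/\gamma_0$, by \eqref{eq:g0}. The choice $b=1/(2(\gamma-\gamma_0))$, which is less than $1/\gamma$, gives $1/(4\gamma_0(\gamma-\gamma_0))=1/\gamma_*(\lambda_*)^2$.
\end{proof}

\begin{proof}[Proof of (c)]
Say $1,2\in S$. Give $X_1$ and $X_2$ correlation $1-\gamma$, and make all other pairs of columns orthogonal. Take $\beta_2^*=-b$, and $\beta_j^*=b$ on the rest of $S$. By the definition of $b_*$ and right continuity of $P'$, there is a $t>0$ with $P'(t)>0$ and $t+P'(t)/\gamma>b$.

The function $\phi(v)=\gamma(v-b)^2/2+P(|v|)$ has a positive left derivative at $t$, and $\phi(-t)\ge\phi(t)$. Its minimum over $[-t,t]$ is therefore smaller than its values at both ends. Up to an additive constant, the part of $F$ that depends on $(\beta_1,\beta_2)$ converges in probability, uniformly on $[-t,t]^2$, to
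\[
\phi(\beta_1)+\phi(-\beta_2)+(1-\gamma)(\beta_1+\beta_2)^2/2 .
\]
The minimum of this function over the square is strictly smaller than its minimum over the boundary. So with probability tending to one, $F$ has a local minimizer with $|\hb_1|<t$.

If $\hb=\beta^O$, then the loss has zero derivative in $\beta_1$ at $\hb$, and $\hb_1\ne0$ almost surely. Since $P'\ge P'(t)>0$ on $[0,t]$, shrinking $\hb_1$ would decrease $F$. Hence $\hb\ne\beta^O$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
Since $\Lambda<1/c<1$, there are $\mu\in[\gamma,1]$ and $t_0>0$ with $\mu t_0+P'(t_0)<\vartheta:=\sqrt\mu/c<1$. Given $\epsilon$, the vector $X^T\epsilon/n$ is $N(0,\tau^2\Sigma_\mu)$ with $\tau=\|\epsilon\|/n$, and $\tau\sqrt{2\mu\log p}\to\vartheta$ in probability. By Bernstein's inequality and a union bound, the largest absolute entry of $X^TX/n-\Sigma_\mu$ is $O_P(\sqrt{\log p/n})$. Apply Lemma \ref{lem:block} with $k=p$.
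\end{proof}

\section{Proofs in Section \ref{sec:dca}}\label{app:dca}

\begin{proof}[Proof of Theorem \ref{thm:dca}]
We keep the notation of Appendix \ref{app:main}, and put
\[
G(\beta)=\|\bX\nu\|^2/2+\sum_{j\notin S}P(|\nu_j|).
\]
Since $P'(t)\ge(L-t)_+$, we have
\[
P(t)\ge\frac{t(L-t)_+}2+\frac{L^2}2\min\Big(1,\frac tL\Big).
\]
In particular $L^2N\le2G$. Also $H\le2G$, because $tP'(t)\le P(t)$.

By \eqref{eq:crude}, $\langle\te,\bX\nu\rangle\le\|\bX\nu\|^2/2+L^2\|\nu_{S^c}\|_0/2+\rho$ for all $\nu$. Round as in Step 4 of Lemma \ref{lem:noise}, now with $L$ in place of $L/2$, and take expectations. By the last display, this gives $(1+\delta)\langle e,\bX\nu\rangle\le G+\rho$. Therefore
\[
F(\beta)-F(\beta^O)\ge G-\langle e,\bX\nu\rangle-\lambda\|\nu_S\|_1\ge\frac\delta2G-\rho-\lambda\|\nu_S\|_1 .
\]
For $\beta\in\Omega$, Lemma \ref{lem:basic} gives $\gamma\|\nu\|^2\le2G$. Hence, on $\Omega$,
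\begin{equation}\label{eq:energy}
\lambda\|\nu_S\|_1\le\frac\delta4G+\frac{2\lambda^2s}{\delta\gamma},\qquad
F(\beta)-F(\beta^O)\ge\frac\delta4G-E_0 .
\end{equation}

(a) Let $\mathcal L=\{\beta:F(\beta)\le F(\beta^O)+2E_0\}$. On $\mathcal L\cap\Omega$ we have $G\le12E_0/\delta$ and $N\le24E_0/(\delta L^2)<M$. This set is therefore compact and lies in the interior of $\Omega$. It contains $\beta^O$, and a minimizer of $F$ over it is a local minimizer of $F$. Since $N$ is continuous, a segment in $\mathcal L$ that starts in $\Omega$ stays in $\Omega$.

The same statements apply to the LASSO objective $F_1$, whose threshold is $\lambda\ge L$. By convexity, $F_1\le F_1(\beta^O)$ on the segment from $\beta^O$ to $\beta^1$. Thus $\beta^1\in\Omega$, and \eqref{eq:energy} for $F_1$ gives $\lambda\|(\beta^1-\beta^O)_S\|_1\le2E_0$. As $h_\lambda$ is nonnegative and $\lambda$-Lipschitz,
\[
F(\beta^1)-F(\beta^O)\le F_1(\beta^1)-F_1(\beta^O)+\lambda\|(\beta^1-\beta^O)_S\|_1\le2E_0 .
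\]
The iterate $\beta^{k+1}$ minimizes the convex function $Q(\cdot\mid\beta^k)$. So $F\le Q(\cdot\mid\beta^k)\le F(\beta^k)$ on the segment from $\beta^k$ to $\beta^{k+1}$. By induction, $\beta^k\in\mathcal L\cap\Omega$ for all $k\ge1$.

(b) By \eqref{eq:Dlower}, $D(\beta^k)\ge(\delta/8)H(\beta^k)-E_1$. Since $F(\beta^{k+1})\le\min Q(\cdot\mid\beta^k)$, inequality \eqref{eq:descent} with $\tau=\delta/8$ gives
\[
F(\beta^{k+1})\le F(\beta^k)-\frac{\delta^2}{128}H(\beta^k)+\frac\delta8E_1 .
\]
Sum over $k=1,\dots,T$. By part (a) and \eqref{eq:energy}, $F(\beta^1)-F(\beta^{T+1})\le3E_0$. The claim follows from $\gamma\|\beta^k-\beta^O\|^2\le H(\beta^k)$.

(c) For $k\ge1$ the iterates lie in the compact set $\mathcal L\cap\Omega$, and $H(\beta^k)\le24E_0/\delta$. The values $F(\beta^k)$ decrease and converge. For every $\tau\in(0,1]$, \eqref{eq:descent} gives
\[
D(\beta^k)\le\frac{F(\beta^k)-F(\beta^{k+1})}\tau+\frac\tau2H(\beta^k).
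\]
Hence $\limsup_kD(\beta^k)\le0$. The proof of Theorem \ref{thm:main} used stationarity only through $D\le0$. It therefore applies to $\beta^k$ with $\rho$ replaced by $\rho+o(1)$, and the bounds pass to limit points. In the setting of Theorem \ref{thm:support}, \eqref{eq:unique} gives $\beta^k\to\beta^O$.
\end{proof}

\end{document}
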